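# CAN AN INVARIANT TEST PROFIT FROM NON-NORMALITY IN HIGH DIMENSION? THE TWO SAMPLE PROBLEM WITH GAUSSIAN-DIVISIBLE FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, affine invariant tests can exploit non-normal independent factors and improve on Hotelling's $T^2$ test by a factor $J$, the Fisher information of the factor density. We show that this gain can disappear completely when the dimension $p$ is proportional to the sample size $n$. We use the two sample model of Bai and Saranadasa, with a square loading matrix and i.i.d. sub-Gaussian factors containing a normal component, however small. For every such factor law there is a $y_0<1$ such that, if $p/n\to y\in(y_0,1)$, Hotelling's test is asymptotically most powerful among all affine invariant tests against dense local alternatives. If the covariance is spherical and $y$ exceeds an explicit constant, the Bai–Saranadasa test has the same property among rotation invariant tests. Both statements hold at each such alternative for symmetric factors, and on average over the signs of the shifts of the factors otherwise. No higher moment has to agree with the normal one, and $J$ may be arbitrarily large. Conversely, if the non-normal component is bounded and symmetric and $y$ is small, an affine invariant test recovers nearly the whole factor $J$.

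*Key words and phrases:* Adaptation, Fisher information, Hotelling $T^2$ test, independent components, invariant test, power envelope.

## 1. Introduction

A test designed for normal data is seldom the best one for other data. Among densities of unit variance the normal has the smallest Fisher information, and adaptive and rank procedures are built to collect the excess. This paper asks whether the excess can still be collected when there are nearly as many variables as observations, or more.

The question arises from Bai and Saranadasa (1996), referred to below as BS. They compared Hotelling's test, the non-exact test of Dempster (1958) and a test of their own when $p/n\to y$. For normal data they found that Hotelling's test loses a factor $\sqrt{1-y}$ in its noncentrality. They then passed to a factor model $\mathbf x=\Gamma\mathbf z+\mu$ and showed that their own test retains its normal-theory power there. This may be read as robustness, but it may also be read as waste, since non-normal factors carry more information. Hotelling's test is affine invariant, and the other two are rotation invariant. *Can a test with the same invariance do better in the factor model, and in particular make up the loss $\sqrt{1-y}$?*

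For fixed $p$ much is known. Hotelling's test is uniformly most powerful invariant under normality (Simaika (1941)). Kariya (1981) extended this to certain jointly elliptical data matrices, whose rows are independent only in the normal case. For independent non-normal observations the property is lost. Hallin and Paindaveine (2002) gave better affine invariant location tests for elliptical laws, and Nordhausen, Oja and Paindaveine (2009) did so for symmetric independent components. If the components have a common density $f$, the attainable efficiency relative to $T^2$ is $J=\int f'^2/f$.

Work in high dimension has taken other directions. Pan and Zhou (2011) and Li, Pan and Zhou (2026) study the null distribution of $T^2$ without normality. Li et al. (2020) and Robinson and Latimer (2025) optimize power within families of regularized $T^2$ statistics. Bounds over all tests, such as those in Ramdas et al. (2015), are derived for normal data. Auddy and Yuan (2025) show that consistent estimation of independent components needs $n$ large compared with $p$. That does not decide our question, because a poor estimate of $\Gamma$ might still yield part of the gain. We know of no bound over all invariant tests for non-normal factors in this regime.

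We take $\Gamma$ square and the factors i.i.d., sub-Gaussian and Gaussian-divisible, that is, containing an independent normal summand. The alternatives are local and dense. When the factors are skewed, power is averaged over the signs of the coordinates of $\Gamma^{-1}(\mu_1-\mu_2)$. In Section 2 we show that, for every such factor law and all $y<1$ close enough to one, no affine invariant test has more asymptotic power than Hotelling's. This is so even for tests which know $f$. In Section 3 we prove the corresponding result for the BS test, for spherical covariance and large $y$. In Section 4 we show, for a bounded symmetric non-normal component, that both conclusions fail for small $y$. Section 5 discusses the scope of the results. The estimate on which Sections 2 and 3 rest is proved in the Appendix.

That estimate says that a single factor can be hidden among the others. Its proof uses the second moment method for a hidden direction, as in Diakonikolas, Kane and Stewart (2017) and Perry et al. (2018). The rescaling of one direction in the affine case was suggested by the priors of Kiefer and Schwartz (1965). Gaussian-divisible laws were used for universality by Johansson (2001), and factors are exchanged one at a time by Lindeberg's method. Bubeck and Ganguly (2018) approximate non-normal Gram matrices in total variation when $p\gg n^3$, up to logarithms. We need no such approximation by a normal model.

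## 2. Asymptotic Power of Affine Invariant Tests

Put $N=N_1+N_2$, $n=N-2$ and $\tau=N/(N_1N_2)$. We test $H_0:\mu_1=\mu_2$ under the following conditions.

(a) $\mathbf x_{ij}=\Gamma\mathbf z_{ij}+\mu_j$, $i=1,\ldots,N_j$, $j=1,2$, where $\Gamma$ is a nonsingular $p\times p$ matrix. All components of the $\mathbf z_{ij}$ are i.i.d. copies of $\sqrt{1-t}\,\omega+\sqrt t\,g$, whose density $f$ does not depend on $n$. Here $0<t\le1$, $g$ is standard normal, and $\omega$ is independent of $g$ with mean 0, variance 1 and $Ee^{s\omega}\le e^{\sigma^2s^2/2}$ for all $s$.

(b) $p/n\to y>0$ and $N_1/N\to\kappa\in(0,1)$.

(c) The vector $\delta=\Gamma^{-1}(\mu_1-\mu_2)$ satisfies $\|\delta\|^2/(\tau\sqrt{2p})\to a\in(0,\infty)$ and $n\max_j\delta_j^2\to0$.

The first part of (c) is the local scale of BS, on which $\delta_j^2$ is of order $n^{-3/2}$ on average. The second part is what we mean by dense.

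Let $X$ and $Z$ be the $N\times p$ matrices with rows $\mathbf x_{ij}'$ and $\mathbf z_{ij}'$, and let $H=I-\mathbf 1\mathbf 1'/N$. Let $h$ be the unit vector with entries $\tau^{-1/2}/N_1$ on the first sample and $-\tau^{-1/2}/N_2$ on the second. For an $N\times p$ matrix $M$, write $P(M)$ for the orthogonal projection onto the column space of $HM$.

A test $\varphi(X)\in[0,1]$ is *affine invariant* if it is unchanged by every nonsingular affine map of $R^p$ applied to all the observations. For $y<1$ it is then a function of
$$P(X)=P(Z+\tau^{-1/2}h\delta').$$
Denote its power by $\beta_\varphi(\delta)$, and let $\bar\beta_\varphi(\delta)$ be the average power over the $2^p$ sign changes of the coordinates of $\delta$. If $f$ is symmetric, then $\bar\beta_\varphi=\beta_\varphi$. We say that $\varphi$ has asymptotic level $\alpha\in(0,1)$ if $\limsup\beta_\varphi(0)\le\alpha$ for the given $f$. As usual, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\xi_\alpha=\Phi^{-1}(1-\alpha)$. The letters $c$ and $C$ denote positive constants not depending on $n$.

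From now on $\boldsymbol\omega$ and $\mathbf g$ are $N$-vectors of independent copies of $\omega$ and $g$. A column of $Z$ can be written as $\mathbf w+\sqrt{t/2}\,\mathbf g$, where $\mathbf w$ carries the non-normal component and the other half of the normal one. Let $\pi$ be the law of $\mathbf w$. Let $\mathcal C$ be the convex class of laws of
$$\sqrt{1-t}\,\boldsymbol\omega+\rho h+\sqrt t\,\mathbf g,$$
where $\rho$ is any random scalar such that $(\boldsymbol\omega,\rho)$ is independent of $\mathbf g$.

**Lemma 2.1.** *There is a $y_0=y_0(t,\sigma)\in(0,1)$, tending to 0 as $t\to1$ with $\sigma$ fixed, such that the following holds under (a) and (b) when $y_0<y<1$. Let $M$ have $p$ independent columns. Suppose that the first is $\mathbf w+\sqrt{t/2}\,\mathbf g$, the second has an arbitrary density, and the others have laws in $\mathcal C$. If $k\in\{2,3\}$ and $\Psi\in L^2(\pi)$ is orthogonal to all polynomials of degree less than $k$, then*
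$$E\big|E[\Psi(\mathbf w)\mid P(M)]\big|\le CN^{-k/4}\|\Psi\|_2,\tag{2.1}$$
*where $C$ depends neither on $\Psi$ nor on the laws of the other columns.*

The proof is in the Appendix. We first use the lemma to replace the shift of the mean by a dilation along $h$. Put
$$\varepsilon=\|\delta\|^2/(\tau p)=O(p^{-1/2}),\qquad A=(I+\varepsilon hh')^{1/2}.$$

**Lemma 2.2.** *Under (a)–(c) with $y_0<y<1$, we have $\bar\beta_\varphi(\delta)-E\varphi(AZ)\to0$, uniformly over affine invariant tests.*

**Proof.** Put $v_j=\delta_j^2/\tau$, so that $\max v_j\to0$ and $\sum v_j=p\varepsilon$. Let $\pi_j$ be the law of $\mathbf w\pm\sqrt{v_j}\,h$ with a fair random sign, and let $\bar\pi=p^{-1}\sum\pi_j$. Let $\pi^*$ be the law of $A\mathbf w+\sqrt{t\varepsilon/2}\,gh$.

Write $\mathcal B(\nu_1,\ldots,\nu_p)$ for the expectation of $\varphi$ when the columns are independent and the $j$th has law $\nu_j*\mathcal N(0,(t/2)I)$. This functional is symmetric and multilinear, and
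$$\bar\beta_\varphi(\delta)=\mathcal B(\pi_1,\ldots,\pi_p),\qquad E\varphi(AZ)=\mathcal B(\pi^*,\ldots,\pi^*).$$
The column laws obtained from $\pi_j$ and $\pi^*$ belong to $\mathcal C$. For $\pi^*$, take $\rho=\sqrt{1-t}(\sqrt{1+\varepsilon}-1)h'\boldsymbol\omega+\sqrt{t\varepsilon}\,g$.

For a signed measure $\nu$ let $\|\nu\|$ be the $L^2(\pi)$ norm of $d\nu/d\pi$. By joint convexity of the chi-square distance, we may bound distances from $\pi$ conditionally on $\boldsymbol\omega$. The laws are then normal, or mixtures of two normals, and they differ only along $h$. This gives $\|\pi_j-\pi\|^2\le\cosh(2v_j/t)-1$ and
$$\|\pi^*-\pi\|^2\le(1-4\varepsilon^2)^{-1/2}Ee^{C\varepsilon^2(h'\boldsymbol\omega)^2}-1.$$
Hence $\|\pi_j-\pi\|\le Cv_j$ and $\|\bar\pi-\pi^*\|\le C\varepsilon$.

Both $\bar\pi$ and $\pi^*$ have mean zero and covariance $(1-t/2)I+\varepsilon hh'$. Exchanging one column at a time and applying (2.1) with $k=3$, we get
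$$|\mathcal B(\bar\pi,\ldots,\bar\pi)-\mathcal B(\pi^*,\ldots,\pi^*)|\le Cp\,\varepsilon N^{-3/4}\to0.$$

Next put $\nu_j=(1-s)\pi_j+s\bar\pi$ and $D_{ij}=\pi_j-\pi_i$. Note that $\bar\pi-\pi_i=p^{-1}\sum_jD_{ij}$ and $\nu_j-\nu_i=(1-s)D_{ij}$. Pairing the terms $(i,j)$ and $(j,i)$ and using the symmetry of $\mathcal B$, we obtain
$$\frac d{ds}\mathcal B(\nu_1,\ldots,\nu_p)=\frac{1-s}p\sum_{i<j}\mathcal B\big(D_{ij},D_{ij},(\nu_l)_{l\ne i,j}\big).$$
Split the second argument into its positive and negative parts, each of mass at most $\|D_{ij}\|$. Apply (2.1) with $k=2$ to the first argument. Each summand is then at most $CN^{-1/2}(v_i+v_j)^2$ in modulus. So the derivative is $O(N^{-1/2}\sum v_j^2)=O(\max v_j)$, which tends to zero. ∎

The dilations form a group, so only one score function has to be studied. Let $s(x)=-f'(x)/f(x)$, applied entrywise to matrices. All its moments are finite, because $s(z)=t^{-1/2}E[g\mid z]$ for $z=\sqrt{1-t}\,\omega+\sqrt t\,g$. Differentiating the density of $e^{\lambda hh'}Z$ gives, for bounded measurable $F$,
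$$\frac d{d\lambda}EF(e^{\lambda hh'}Z)=E\big[F(e^{\lambda hh'}Z)\,S\big],\qquad S=h's(Z)Z'h-p.\tag{2.2}$$

Write $P=P(Z)$ and
$$B=h'Ph,\qquad V=\frac{(N-1)B-p}{\sqrt{2p}}.$$
Hotelling's statistic computed from $Z$ satisfies $T^2/n=B/(1-B)$. It is multiplied by $e^{2\lambda}$ when $Z$ is replaced by $e^{\lambda hh'}Z$.

**Lemma 2.3.** *Under (a) and (b) with $y_0<y<1$, we have $E[S\mid P]/\sqrt{2p}-V\to0$ in $L^2$. Moreover, $V$ is bounded in $L^2$ and converges in law to $\mathcal N(0,1-y)$.*

**Proof.** Put $r(x)=s(x)-x$, $Q=H-P$ and $R=E[r(Z)Z'\mid P]$. We first prove the exact identity
$$E[S\mid P]=(N-1)B-p+h'QRPh.\tag{2.3}$$
Let $F$ be a smooth function of $P$. Its derivative along the vector field $hh'Z$ equals its derivative along $W=Qhh'Z$, since the difference $Phh'Z$ does not move the column space. Integration by parts along both fields gives
$$E[FS]=E\big[F\{\mathrm{tr}(s(Z)'W)-\mathrm{div}\,W\}\big].$$
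This is legitimate because the matrices with $\mathrm{rank}\,HZ<p$ form an algebraic set of codimension $N-p\ge3$, and the pseudoinverse $Y^+$ of $Y=HZ$ is square integrable owing to the normal component.

Since $QZ=0$, we have $\mathrm{tr}(s(Z)'W)=h'Qr(Z)Z'Ph$. From $dP=Q\,dZ\,Y^++(Q\,dZ\,Y^+)'$ we find
$$\mathrm{div}\,W=p\,h'Qh-(\mathrm{tr}\,Q)\,h'Ph=p-(N-1)B.$$
This proves (2.3).

Next we bound $R$. Let $s_0$ be the score function of a coordinate $w$ of $\mathbf w$, and let $z=w+\sqrt{t/2}\,g$. Then $s(z)=E[s_0(w)\mid z]$ and $z=E[w\mid z]+(t/2)s(z)$. Thus, for one column of $Z$, the product $r(z_1)z_2$ is the conditional expectation, given that column, of
$$\Psi(\mathbf w)=\{(1-t/2)s_0(w_1)-w_1\}\{w_2+(t/2)s_0(w_2)\}.$$
The first factor is orthogonal to $1$ and $w_1$, and the second is orthogonal to $1$. So (2.1) applies with $k=3$. Summing over the columns gives $E|R_{12}|=O(N^{1/4})$.

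Each entry of $r(Z)Z'$ is a sum of $p$ centered i.i.d. variables, so $ER_{ij}^4=O(N^2)$. Hölder's inequality gives $ER_{12}^2=O(N^{5/6})$. By exchangeability of the rows,
$$E\|R\|_F^2=o(N^3).\tag{2.4}$$

Now let $K$ be any random matrix with $K\mathbf 1=K'\mathbf 1=0$ whose law is invariant under simultaneous permutations of rows and columns. We claim that
$$E(h'Kh)^2\le CN^{-2}E\{\|K\|_F^2+(\mathrm{tr}\,K)^2\}.\tag{2.5}$$
Indeed, we may permute the coordinates of $h$ at random. The expectation of $h_ih_jh_kh_l$ is then $O(N^{-2})$ and depends only on which indices coincide. It is therefore a combination, with coefficients $O(N^{-2})$, of the indicators that the indices are constant on the blocks of a partition of the four positions. When we sum against $K_{ij}K_{kl}$, partitions with a singleton contribute zero. The other four give $(\mathrm{tr}\,K)^2$, $\|K\|_F^2$, $\mathrm{tr}\,K^2$ and $\sum K_{ii}^2$. This proves (2.5).

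Take $K=QRP$, which has trace zero. By (2.4) and (2.5), $e_n=h'QRPh/\sqrt{2p}\to0$ in $L^2$. This is the first assertion.

Finally, $dB/d\lambda=2B(1-B)$. So (2.2) and (2.3) give, for smooth $F$,
$$E[F(V)(V+e_n)]=\frac{N-1}p\,E[F'(V)B(1-B)].$$
The choice $F(x)=x$ shows that $V$ is bounded in $L^2$, whence $B\to y$ in probability. Every weak limit $V_\infty$ therefore satisfies $E[V_\infty F(V_\infty)]=(1-y)EF'(V_\infty)$ for compactly supported smooth $F$. This equation characterizes $\mathcal N(0,1-y)$. ∎

We can now state the main result.

**Theorem 2.1.** *Suppose that (a)–(c) hold and $y_0<y<1$. Then every sequence of affine invariant tests of asymptotic level $\alpha$ satisfies*
$$\limsup\bar\beta_\varphi(\delta)\le\Phi\big(-\xi_\alpha+\sqrt{1-y}\;a\big).\tag{2.6}$$
*Hotelling's test, with its normal-theory critical value, has asymptotic level $\alpha$ and attains this bound. If $f$ is symmetric, both statements hold for $\beta_\varphi(\delta)$ itself.*

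**Remark 2.1.** The right side of (2.6) is the power found for normal data in Theorem 2.1 of BS, and it does not involve $J$. For $\omega=\pm1$ we have $J\to\infty$ as $t\to0$. Thus an arbitrarily large amount of information may be present while none of the excess is usable. For skewed $f$, the theorem also bounds the power averaged over a uniformly distributed direction of $\delta$, since such a direction satisfies (c) with probability tending to one.

**Proof.** Put $b_n(\lambda)=E\varphi(e^{\lambda hh'/\sqrt{2p}}Z)$. The variable inside the expectation is a function of $P$. By (2.2) and Lemma 2.3, $b_n'(\lambda)$ differs from the expectation of its product with $V$ by $o(1)$, uniformly in $\lambda$.

On an enlarged probability space, $V$ can be coupled with a $\mathcal N(0,1-y)$ variable so that their difference tends to zero in $L^1$. The Neyman–Pearson lemma then gives
$$b_n'(\lambda)\le\sqrt{1-y}\;\phi\big(\Phi^{-1}(b_n(\lambda))\big)+o(1).$$
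This type of inequality underlies the shift inequalities of Bobkov (1999). It shows that $\Phi^{-1}(b_n)$ has slope at most $\sqrt{1-y}+o(1)$ while $b_n$ lies in any fixed compact subinterval of $(0,1)$.

We have $b_n(0)\le\alpha+o(1)$, and the matrix $A$ corresponds to $\lambda=\sqrt{p/2}\,\log(1+\varepsilon)\to a$. Lemma 2.2 now yields (2.6).

Under normality, $B$ has the beta law with parameters $p/2$ and $(N-1-p)/2$. So Hotelling's test rejects when $V>\sqrt{1-y}\,\xi_\alpha+o(1)$, and its level follows from Lemma 2.3. Replacing $Z$ by $AZ$ multiplies $T^2$ by $1+\varepsilon$, and so increases $V$ by $(1-y)a+o_p(1)$. Lemma 2.2 again gives the stated power. ∎

## 3. Discussion on Rotation Invariant Tests

Dempster's test and the BS test use only lengths of contrasts of the observations and angles between them. They are unchanged by translations and orthogonal maps, and we call such tests *rotation invariant*. These tests are functions of $HXX'H$, and they remain available when $y>1$.

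Suppose that $\Sigma=\Gamma\Gamma'$ is a multiple of the identity. Then $\Gamma$ is a multiple of an unknown orthogonal matrix. The power of a rotation invariant test depends only on $\delta$ and this multiple, which we allow the test to know. We keep the notation $\beta_\varphi$ and $\bar\beta_\varphi$. The following counterpart of Lemma 2.1 is also proved in the Appendix.

**Lemma 3.1.** *Under (a) and (b), if*
$$y>1+\sigma^2(1-t)/t^2,\tag{3.1}$$
*then (2.1) holds with $HMM'H$ in place of $P(M)$.*

**Theorem 3.1.** *Suppose that (a)–(c) and (3.1) hold and that $\Sigma$ is a multiple of the identity. Then every sequence of rotation invariant tests of asymptotic level $\alpha$ satisfies*
$$\limsup\bar\beta_\varphi(\delta)\le\Phi(-\xi_\alpha+a).\tag{3.2}$$
*The BS test attains this bound. If $f$ is symmetric, the bound holds for $\beta_\varphi(\delta)$ itself.*

**Remark 3.1.** Averaging a translation invariant test over the orthogonal group makes it rotation invariant. Consider any translation invariant test whose asymptotic level is $\alpha$ uniformly over orthogonal $\Gamma$. It obeys (3.2) along some sequence of orthogonal $\Gamma$. So the BS test is also asymptotically maximin in this wider class.

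**Proof.** The proof of Lemma 2.2 used only (2.1) and the invariance of the test under permutations of the columns. Its conclusion therefore holds for rotation invariant tests.

Put $R=E[r(Z)Z'\mid HZZ'H]$. Since $Hh=h$,
$$E[S\mid HZZ'H]=\|Z'h\|^2-p+h'HRHh.$$
The bound (2.4) follows from Lemma 3.1 exactly as before. Also $E(\mathrm{tr}\,R)^2=O(N^2)$, because $\mathrm{tr}\,r(Z)Z'$ is a sum of $Np$ centered i.i.d. variables, and
$$|\mathrm{tr}\,HRH|\le|\mathrm{tr}\,R|+\|R\|_F.$$
Hence (2.5) gives $E(h'HRHh)^2=o(N)$.

The variable $\|Z'h\|^2$ is a sum of $p$ i.i.d. terms with mean 1, variance $2+O(1/N)$ and bounded higher moments. So $(\|Z'h\|^2-p)/\sqrt{2p}$ is bounded in $L^2$ and asymptotically standard normal. The differential inequality in the proof of Theorem 2.1 now holds with $1$ in place of $\sqrt{1-y}$, and (3.2) follows.

Theorem 4.1 of BS states that the power of their test is
$$\Phi\Big(-\xi_\alpha+\frac{n\kappa(1-\kappa)\|\mu\|^2}{\sqrt{2\,\mathrm{tr}\,\Sigma^2}}\Big)+o(1),\qquad\mu=\mu_1-\mu_2.$$
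It requires the factor model with finite fourth moments, condition (b), $\mu'\Sigma\mu=o(\tau\,\mathrm{tr}\,\Sigma^2)$ and $\lambda_{\max}(\Sigma)=o(\sqrt{\mathrm{tr}\,\Sigma^2})$. All of these hold here, and the expression tends to $\Phi(-\xi_\alpha+a)$. ∎

## 4. A Test Which Uses the Non-Normality

We now show that invariance alone does not cause (2.6) and (3.2). The test below estimates the factors from a small part of the data, by projection pursuit, and applies the statistic of Chen and Qin (2010) to scores of the remaining data.

**Theorem 4.1.** *Suppose that (a) and (b) hold, with $t<1$ and $\omega$ bounded and symmetric, and that $\|\delta\|^2/(\tau\sqrt{2p})\to a\in(0,\infty)$. For every $J'<J$ there is a $y_1=y_1(f,J',a,\alpha,\kappa)>0$ with the following property. If $y<y_1$, some sequence of affine invariant tests of asymptotic level $\alpha$ satisfies*
$$\liminf\beta_\varphi(\delta)\ge\Phi(-\xi_\alpha+J'a).$$

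**Remark 4.1.** Here $J>1$, and affine invariant tests are rotation invariant. So both (2.6) and (3.2) fail for small $y$.

**Proof.** Since $E\psi'(z)=E\psi(z)s(z)$, we can choose an odd, smooth, compactly supported $\psi$ with $E\psi(z)^2=1$ and $\gamma=E\psi'(z)$ satisfying $\gamma>0$ and $\gamma^2>J'$. Fix a small $\eta>0$. The constants $C$ in this proof do not depend on $\eta$.

Let $k\ge4$ be the least order above two at which $f$ has a nonzero cumulant $c_k$. It is even. For a unit vector $v$,
$$E(v'\mathbf z)^k=Eg^k+c_k\sum_jv_j^k.$$
The variables $v'\mathbf z$ are uniformly sub-Gaussian. By truncation, there is a bounded Lipschitz function $\chi$ with $|E\chi(v'\mathbf z)-\sum v_j^k|\le\eta$ for all $p$ and all unit $v$.

Set aside $m=\lfloor\eta N_1\rfloor$ observations of the first sample, with mean $\bar{\mathbf x}_0$ and covariance matrix $S_0$. Among the matrices $D$ with $DS_0D'=I$, choose one which maximizes
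$$\frac1{mp}\sum_{i\le m}\sum_{j\le p}\chi\big([D(\mathbf x_i-\bar{\mathbf x}_0)]_j\big).\tag{4.1}$$
Break ties by a measurable rule that depends only on the set of candidate arrays $(D(\mathbf x_i-\bar{\mathbf x}_0))_{i\le m}$. All the transformed observations are then affine invariant.

Let $\bar{\mathbf z}_0$ and $\hat S$ be the mean and covariance matrix of the corresponding factors. Then $K=D\Gamma=O\hat S^{-1/2}$, where $O$ ranges over the orthogonal group. Each of
$$\|\hat S^{-1/2}-I\|,\qquad\|\bar{\mathbf z}_0\|,\qquad\sup_{\|v\|=1}\Big|\frac1m\sum_{i\le m}\chi(v'\mathbf z_i)-E\chi(v'\mathbf z)\Big|$$
is at most a constant multiple of $\sqrt{p/m}$ with probability tending to one, once $p/m$ is small. For the first, this is the bound on extreme eigenvalues of Bai and Yin (1993). For the third, it follows from symmetrization, contraction and the bounded difference inequality, with a constant depending on $\chi$.

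Hence, if $y$ is small, (4.1) is within $3\eta$ of $p^{-1}\sum_{j,l}O_{jl}^k$, uniformly in $O$, with probability tending to one. Comparing the maximizer with $O=I$, we get
$$p^{-1}\sum_j\max_lO_{jl}^2\ge p^{-1}\sum_{j,l}O_{jl}^k\ge1-6\eta.$$
All but $12\eta p$ rows thus have an entry whose square exceeds $1/2$, and these entries lie in distinct columns. So there is a signed permutation matrix $U$ with
$$\|K-U\|_F^2\le C\eta p,\qquad\|K\|\le2.\tag{4.2}$$

Condition on the observations set aside. For the others, put $\mathbf v_i=\psi(D(\mathbf x_i-\bar{\mathbf x}_0))$, with $\psi$ acting coordinatewise. This equals $\psi(K(\mathbf z_i-\bar{\mathbf z}_0))$ in the first sample and $\psi(K(\mathbf z_i-\bar{\mathbf z}_0-\delta))$ in the second.

A normal convolution of a compactly supported law satisfies a Poincaré inequality (Bardet et al. (2018)). Therefore $e'\mathbf v_i$ has bounded second and fourth central moments, uniformly over unit vectors $e$. By (4.2), $E\|\mathbf v_i-\psi(U\mathbf z_i)\|^2\le C\eta p$, and $\psi(U\mathbf z_i)$ has covariance $I$. It follows that the covariance matrices $\Sigma_1,\Sigma_2$ of the two transformed samples have bounded norm and satisfy $\|\Sigma_j-I\|_F^2\le C\eta p$.

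Let $\mathbf d$ be the difference of their means. Let $W$ be the average of $\mathbf v_i'\mathbf v_{i'}$ over distinct pairs in the first sample, plus the same average in the second, minus twice the average over mixed pairs. Then $W-\|\mathbf d\|^2$ is the sum of a linear term and a degenerate quadratic term. The linear term has variance $O(\tau\|\delta\|^2)=o(\tau^2p)$. The quadratic term has variance $2\tau^2p\{1+O(\sqrt\eta)\}$.

Inner products of independent centered $\mathbf v_i$ have fourth moments $O(p^2)$, and traces of products of four of the $\Sigma_j$ are $O(p)$. Thus the three fourth-order sums in the central limit theorem of de Jong (1987, Proposition 3.2) are $O(N^{-4})$, $O(N^{-3})$ and $O(N^{-3})$. The squared variance is of order $N^{-2}$, and each observation contributes a fraction $O(1/N)$ of the variance. So the quadratic term is asymptotically normal. For small $\eta$, the test which rejects when
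$$W>\tau\sqrt{2p}\,(\xi_\alpha+\eta^{1/4})$$
therefore has asymptotic level $\alpha$.

Taylor's formula gives $\mathbf d=\Lambda K\delta+O(\|\delta\|^2)$, where $\Lambda$ is diagonal with entries $E\psi'([K(\mathbf z-\bar{\mathbf z}_0)]_j)$. By (4.2), $\|\Lambda K-\gamma U\|_F^2\le C\eta p$. By invariance and the symmetry of $f$, the power is unchanged if $\delta$ is subjected to a uniformly random signed permutation. Markov's inequality then gives $\|\mathbf d\|\ge(\gamma-C\eta^{1/4})\|\delta\|$ with probability at least $1-\sqrt\eta$.

The limiting power is thus at least $\Phi(-\xi_\alpha+\gamma^2a)-C\eta^{1/4}$. This exceeds $\Phi(-\xi_\alpha+J'a)$ when $\eta$ is small. ∎

## 5. Discussions

For a symmetric factor law with a bounded non-normal component and a normal one, Theorems 2.1 and 4.1 describe two regimes. When $y$ is small, affine invariant tests attain nearly the full efficiency $J$. When $y$ is close to one, their gain over Hotelling's test is exactly zero in the limit. The second regime is the one in which BS found Hotelling's test weakest. There, the loss $\sqrt{1-y}$ cannot be repaired by ranks, by estimated scores or by any other device that preserves affine invariance.

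The proofs suggest why. In (2.3), the non-normal part of the score enters only through $r(Z)Z'$, which must be computed in the coordinates of the factors. An invariant procedure has to find those coordinates. Lemma 2.1 shows that each factor is hidden so well that even the sum of the contributions of all $p$ factors is negligible.

Several questions remain. We have not located a critical value of $y$ between the two regimes, and the $y_0$ given by our proof is very conservative. We have not treated rectangular $\Gamma$, sparse alternatives, or the power at an individual alternative for skewed factors. Theorem 3.1 is limited to spherical $\Sigma$. Finally, the normal component and the sub-Gaussian tails are both used in the Appendix, so the gamma factors simulated by BS are not covered.

## Appendix. Hiding One Factor

### A.1. A rank-one matrix in normal noise

**Lemma A.1.** *Let $\mathbf x=\sqrt\theta\,\boldsymbol\omega+\sqrt b\,\mathbf g\in R^N$ with $b>0$, and let $\Pi$ be an $m\times N$ matrix with orthonormal rows. Put*
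$$Y=\Pi\mathbf xu'+G(I-uu'),$$
*where $G$ is an $m\times l$ standard normal matrix, $u$ is a random unit vector, and $\mathbf x,u,G$ are independent. Assume one of the following:*

(i) *$\sigma^2\theta+b=1$, in which case put $\gamma=1-b$;*

(ii) *$b=1$ and $m=N$, in which case put $\gamma=\sigma^2\theta(1+\theta)$.*

*Suppose that for some $\eta>0$ we have $m\ge\eta N$ and*
$$\Pr(|u'v|\ge s)\le C_0(1-s^2)^{(\gamma+\eta)m/2}\tag{A.1}$$
*for all unit $v$ and $0\le s\le1$. If $\Psi(\mathbf x)$ is square integrable and orthogonal to the polynomials of degree less than $k$, then*
$$E\big|E[\Psi(\mathbf x)\mid Y]\big|\le CN^{-k/4}\|\Psi\|_2,$$
*with $C$ depending only on $\theta,b,\sigma,\eta,k$ and $C_0$.*

**Proof.** Let $\|\Psi\|_2=1$. In case (i) put $D=R^N$. In case (ii) put $D=\{\|\mathbf x\|^2\le(1+\theta+\eta')N\}$, where $\eta'>0$ and $\sigma^2\theta\eta'\le\eta/2$. Since $\Pr(\mathbf x\notin D)\le e^{-cN}$, it suffices to treat $\Psi_D=\Psi1_D$.

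Let $\phi_v$ be the $\mathcal N(0,vI_m)$ density, and let
$$\mathcal K_q(x,\tilde x)=\phi_{1-q^2}(x-q\tilde x)/\phi_1(x)$$
be Mehler's kernel, which is symmetric and positive. Tildes denote independent copies. Given $u$, the signed measure $E[\Psi_D;\,Y\in\cdot\,]$ has a density, relative to the law of $G$, which depends only on $Yu$. The Cauchy–Schwarz inequality under that law gives
$$\big(E|E[\Psi_D\mid Y]|\big)^2\le E\Delta(u'\tilde u),\qquad\Delta(q)=E\big[\Psi_D(\mathbf x)\Psi_D(\tilde{\mathbf x})\mathcal K_q(\Pi\mathbf x,\Pi\tilde{\mathbf x})\big].\tag{A.2}$$

*A bound for all $q$.* Put $d=1-(1-b)q^2$ and $e=q\sqrt\theta\,\Pi\tilde{\boldsymbol\omega}$. Integrating out $\tilde{\mathbf g}$ gives $E\mathcal K_q(x,\Pi\tilde{\mathbf x})=E\phi_d(x-e)/\phi_1(x)$. Use
$$-\|x-e\|^2/(2d)\le-x'(x-e)+d\|x\|^2/2$$
and the sub-Gaussian bound on $Ee^{x'e}$. We obtain
$$E\mathcal K_q(x,\Pi\tilde{\mathbf x})\le d^{-m/2}\exp\{q^2(\sigma^2\theta+b-1)\|x\|^2/2\}.$$
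In case (i) the exponential equals one and $d\ge(1-q^2)^{1-b}$. In case (ii), $d=1$ and we use the definition of $D$. Schur's test gives, in both cases,
$$|\Delta(q)|\le(1-q^2)^{-(\gamma+\eta/2)m/2}.\tag{A.3}$$
The same bound holds with $|\Psi_D|$ in place of $\Psi_D$, which justifies the interchange of integrals in (A.2).

*A bound for small $q$.* For $q>0$, let $E_q$ denote expectation over a vector $\zeta$ of independent circular complex normal variables with $E|\zeta_i|^2=q$. Put $\mathcal E(\zeta,x)=\exp(\zeta'x-\zeta'\zeta/2)$. Mehler's formula reads
$$\mathcal K_{\pm q}(x,\tilde x)=E_q\big[\mathcal E(\zeta,x)\overline{\mathcal E(\pm\zeta,\tilde x)}\big].$$
Consequently,
$$|\Delta(\pm q)|\le2E_q\big|E[\Psi\,\mathcal E(\zeta,\Pi\mathbf x)]\big|^2+2E_q\big|E[\Psi1_{D^c}\,\mathcal E(\zeta,\Pi\mathbf x)]\big|^2.$$
We have $\mathcal K_q(x,\tilde x)\le(1-q^2)^{-m/2}\exp\{q(\|x\|^2+\|\tilde x\|^2)/2\}$. So the second term is at most $2(1-q^2)^{-m/2}E[1_{D^c}e^{q\|\mathbf x\|^2}]$, which is at most $Ce^{-cN}$ for small $q$.

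For the first term, put $v=\theta+b$ and note that $(v-1)^2\le\gamma$ in both cases, since $\sigma\ge1$. Define $F(\zeta)=E[\Psi\exp(\zeta'\mathbf x-v\zeta'\zeta/2)]$ for $\zeta\in\mathbb C^N$. Then
$$E[\Psi\,\mathcal E(\zeta,\Pi\mathbf x)]=F(\Pi'\zeta)\,e^{(v-1)\zeta'\zeta/2}.$$
By the mean value property and Jensen's inequality, restricting $F$ to the range of $\Pi'$ does not increase its Gaussian $L^{2j}$ norm. For an integer $j$ we also have
$$(E_q|F|^{2j})^{1/j}\le E_{jq}|F|^2.$$
This is complex hypercontractivity (Janson (1983)); it follows from the Cauchy–Schwarz inequality applied to the Taylor coefficients of $F^j$. Hölder's inequality with $1/r+1/j=1$ now gives
$$E_q\big|E[\Psi\,\mathcal E(\zeta,\Pi\mathbf x)]\big|^2\le(1-r^2\gamma q^2)^{-m/(2r)}\,E_{jq}|F|^2.\tag{A.4}$$

Let $H_i(x)=E(x+\sqrt{-v}\,g)^i$ be the Hermite polynomials of variance $v$. In multi-index notation,
$$E_s|F|^2=\sum_{\mathbf i}s^{|\mathbf i|}(E[\Psi H_{\mathbf i}])^2/\mathbf i!.$$
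For one coordinate $x$ of $\mathbf x$ we have $EH_1(x)=EH_2(x)=0$ and $EH_i(x)^2\le C^ii!$. Let $\psi_0,\psi_1,\ldots$ be the coefficients of a function $\psi(x)$ in the orthonormal polynomials of $x$, which are complete. For $i\ge1$,
$$(E\psi H_i)^2\le2\psi_0^2(EH_i)^2+2(\psi_1^2+\cdots+\psi_i^2)EH_i^2.$$
Hence, for small $s$,
$$\sum_i\frac{s^i}{i!}(E\psi H_i)^2\le(1+Cs^3)\sum_i(Cs)^i\psi_i^2.$$
Inequalities between nonnegative quadratic forms are preserved by tensor powers. The coefficients of $\Psi$ of total degree less than $k$ vanish, so
$$E_s|F|^2\le e^{CNs^3}(Cs)^k.$$
Insert this in (A.4), with $j$ so large that $r\gamma\le\gamma+\eta/4$. For $|q|$ below some $q_0>0$ we obtain
$$|\Delta(q)|\le C|q|^k(1-q^2)^{-(\gamma+\eta/2)m/2}+Ce^{-cN}.$$
By (A.3), this holds for all $|q|<1$ after enlarging $C$.

By (A.1), the variable $-\log\{1-(u'\tilde u)^2\}$ exceeds $x$ with probability at most $C_0e^{-(\gamma+\eta)mx/2}$. It is also at least $(u'\tilde u)^2$. Therefore $E|\Delta(u'\tilde u)|\le CN^{-k/2}$, and (A.2) completes the proof. ∎

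### A.2. The direction of a missing column

In case (i) of Lemma A.1, $\gamma$ may be very close to one. We therefore need (A.1) with an almost sharp exponent, for a direction $u$ about which something has been observed.

**Lemma A.2.** *Let $0<\eta<1$ and $l\ge20/\eta$. Let $\Theta$ be an $l\times l$ matrix with last row zero and $\|\Theta\|\le10^{-5}\eta^3l$. Suppose that $O$ has density proportional to $\exp(\mathrm{tr}\,\Theta'O)$ with respect to Haar measure on the orthogonal group, and let $u'$ be its last row. Then, for an absolute constant $C$ and all unit $v$,*
$$\Pr(|u'v|\ge s)\le C(1-s^2)^{(1-\eta)l/2},\qquad0\le s\le1.$$

**Proof.** Put $s_0=\eta/48$. Suppose first that $s\ge s_0$. Any unit vector can be moved to any other by a plane rotation. Multiplying $O$ on the right by this rotation changes $\mathrm{tr}\,\Theta'O$ by at most $4\|\Theta\|$. So the density of $u$ relative to the uniform law is at most $e^{4\|\Theta\|}$.

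Under the uniform law, $\Pr(|u'v|\ge s)\le(1-s^2)^{(l-1)/2}$, since $1-(u'v)^2$ has the beta law with parameters $(l-1)/2$ and $1/2$. The assertion follows from $4\|\Theta\|\le(\eta l-1)s_0^2/2$.

For $s<s_0$, let $e$ be the last coordinate vector, and put
$$F(O)=e'Ov=u'v,\qquad\Theta_\lambda=\Theta+\lambda ev',\qquad|\lambda|\le s_0l.$$
Work on one of the two components of the group, with density proportional to $e^{\mathcal H}$, where $\mathcal H=\mathrm{tr}\,\Theta_\lambda'O$.

In the Frobenius metric the Ricci curvature is $(l-2)/4$, and the Hessian of $\mathcal H$ is at most $\|\Theta_\lambda\|\le l/10$. The Bakry–Émery criterion therefore gives a Poincaré inequality with constant $8/l$; see Anderson, Guionnet and Zeitouni (2010, Section 4.4).

The Laplacian of $F$ is $-(l-1)F/2$, and $\|\nabla F\|^2\le1/2$. Moreover,
$$\langle\nabla\mathcal H,\nabla F\rangle=\tfrac12(e'\Theta_\lambda v-v'O'\Theta_\lambda O'e)$$
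is Lipschitz with constant $\|\Theta_\lambda\|$. Integration by parts, followed by the Poincaré inequality, gives
$$\frac{l-1}2\mathrm{Var}\,F=E\|\nabla F\|^2+\mathrm{Cov}\big(F,\langle\nabla\mathcal H,\nabla F\rangle\big)\le\frac12+\frac{6\|\Theta_\lambda\|}l.$$
Thus $\mathrm{Var}\,F\le(1+\eta/2)/(l-1)$ for all these $\lambda$.

It remains to bound the mean of $F$ on each component at $\lambda=0$. Changing the sign of the last row shows that the components have equal mass, and that the two means are $\pm E[F\det O]$. We use the following formulas for Haar integrals (Herz (1955), James (1964)), valid for every square $\Theta$:
$$\int e^{\mathrm{tr}\,\Theta'O}dO={}_0F_1\Big(\frac l2;\frac{\Theta'\Theta}4\Big),\qquad\int\det O\;e^{\mathrm{tr}\,\Theta'O}dO=\frac{\det\Theta}{l!}\,{}_0F_1\Big(\frac l2+1;\frac{\Theta'\Theta}4\Big).$$
The second can be checked from the first. Its left side is $\det\Theta$ times a series in the zonal polynomials $C_\kappa(\Theta'\Theta)$. The operator $\det(\partial/\partial\Theta)$ maps it to the first integral and, by Capelli's identity, maps $\det\Theta\cdot C_\kappa$ to $\prod_i(2\kappa_i+l-i+1)\,C_\kappa$.

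Zonal polynomials are nonnegative here, so the second hypergeometric function does not exceed the first. Apply the second formula to $\Theta_\lambda$, for which $\det\Theta_\lambda=\lambda\det\Theta_1$, and differentiate at $\lambda=0$. This gives
$$|E[F\det O]|\le\|\Theta\|^{l-1}/l!\le1/l.$$

On each component, therefore,
$$\log Ee^{\lambda F}\le1+\frac{(1+\eta/2)\lambda^2}{2(l-1)},\qquad|\lambda|\le s_0l.$$
Taking $\lambda=\pm sl$ gives $\Pr(|F|\ge s)\le C\exp\{-(1-\eta/2)ls^2/2\}$. For $s<s_0$ this implies the assertion. ∎

### A.3. The proofs of Lemmas 2.1 and 3.1

In both proofs we enlarge the conditioning $\sigma$-field, which can only increase the left side of (2.1). Write columns $3,\ldots,p$ of $M$ as
$$\sqrt{1-t}\,\Omega+h\boldsymbol\rho'+\sqrt t\,G,$$
where $\Omega$ has i.i.d. entries distributed as $\omega$, and the standard normal matrix $G$ is independent of $(\Omega,\boldsymbol\rho)$. Condition on $\Omega$, $\boldsymbol\rho$ and the second column. We may then rotate columns $3,\ldots,p$ at will, without changing the statistic or the law of $G$.

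**Proof of Lemma 3.1.** Rotate so that the non-random part of these columns is confined to $N$ of them, and condition on those $N$ columns too. There remain $p-N-2$ columns of pure noise and the first column $\mathbf z$. Put $l=p-N-1$.

Divide these $l$ columns by $\sqrt t$ and multiply on the right by an independent Haar orthogonal matrix. The result determines $MM'$, given the conditioning. It has the form of $Y$ in Lemma A.1(ii), with $\Pi=I$, $\mathbf x=\mathbf z/\sqrt t$, $\theta=(1-t)/t$ and $u$ uniform.

Here $\gamma=\sigma^2(1-t)/t^2$, so (3.1) and the tail bound for the uniform law give (A.1). The function $E[\Psi(\mathbf w)\mid\mathbf z]$ has norm at most $\|\Psi\|_2$. It is orthogonal to the polynomials in $\mathbf z$ of degree less than $k$, because their conditional expectations given $\mathbf w$ are polynomials of no higher degree. Lemma A.1, applied to this function, gives the result. ∎

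**Proof of Lemma 2.1.** Put
$$b=\frac t{t+2\sigma^2(1-t)},\qquad\nu=\frac{bt}{1+b},$$
and define $c_*>0$ by $c_*+3\sqrt{c_*}=10^{-5}(b/2)^3$. We first choose an integer $l\ge cN$ and a number $d$ such that
$$(1-t)d^2\le c_*\nu l,\qquad(1-b)(N-p)\le bl/4,\tag{A.5}$$
and such that, except with probability $Ce^{-cN}$, at least $l$ singular values of $\Omega$ do not exceed $d$.

As $y\to1$, the Marchenko–Pastur law of the singular values of $\Omega/\sqrt N$ tends to the law with density proportional to $\sqrt{4-s^2}$ on $[0,2]$. That law gives mass greater than $\epsilon/2$ to $[0,\epsilon]$ for $0<\epsilon\le1$. Take
$$\epsilon=c_*\nu/5,\qquad l=\lfloor\epsilon p/2\rfloor,\qquad d=\epsilon\sqrt N.$$
For $y$ close enough to one, (A.5) holds, and the expected number of singular values not exceeding $d$ is at least $l+cN$. Changing one column of $\Omega$ changes this number by at most two. The bounded difference inequality then gives the exponential bound. This defines $y_0<1$.

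Alternatively, take $l=\lfloor p/2\rfloor$ and $d=3\sqrt N$. As $t\to1$ we have $b\to1$ and $\nu\to1/2$, so (A.5) holds for all $y$ above any prescribed positive number. This shows that $y_0$ may be taken to tend to zero.

The exceptional events, here and below, are independent of $\mathbf w$. They contribute at most $Ce^{-cN}\|\Psi\|_2$ to (2.1).

There is a subspace of $R^{p-2}$ of dimension $l-1$, orthogonal to $\boldsymbol\rho$, on which $\Omega$ has norm at most $d$. Rotate so that $l-1$ columns correspond to this subspace, and condition on all the remaining columns except the first. Let the rows of $\Pi$ be an orthonormal basis for the orthogonal complement of $\mathbf 1$ and the $p-l$ conditioned columns. Their number is $m=N-1-p+l$.

Rescaling a column does not change a column space. So $P(M)$ is determined by the conditioning and by the column space of the $m\times l$ matrix
$$\big[\,\Xi+\sqrt t\,G,\ \ \sqrt{2\nu/t}\;\Pi(\mathbf w+\sqrt{t/2}\,\mathbf g)\,\big].$$
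Here $\Xi$ is fixed, $\|\Xi\|^2\le c_*\nu l$, and $G$ is a new standard normal matrix. Every column contains normal noise of variance at least $\nu$. We may therefore represent this matrix as
$$\big([\Xi,0]+\sqrt\nu\,G_0\big)+\sqrt{t-\nu}\,\big[G_1,\Pi\mathbf x\big],\qquad\mathbf x=\sqrt{2b/t}\;\mathbf w,$$
with $G_0$ and $G_1$ standard normal and $G_0,G_1,\mathbf w$ independent. The vector $\mathbf x$ is as in Lemma A.1(i), with $\theta=2b(1-t)/t$.

Let $O$ be an independent Haar orthogonal matrix, and reveal both
$$Y_0=([\Xi,0]+\sqrt\nu\,G_0)O\qquad\text{and}\qquad Y=[G_1,\Pi\mathbf x]O.$$
Together they determine the column space.

Given $Y_0$, the matrix $O$ has density proportional to $\exp(\mathrm{tr}\,\Theta'O)$, where $\Theta=[\Xi,0]'Y_0/\nu$ has last row zero. An $l\times l$ standard normal matrix has norm at most $3\sqrt l$, except with probability $e^{-l/2}$. Since $\Xi$ has rank less than $l$, it follows that, apart from such an event,
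$$\|\Theta\|\le\|\Xi\|^2/\nu+3\|\Xi\|\sqrt{l/\nu}\le10^{-5}(b/2)^3l.$$
Lemma A.2 with $\eta=b/2$ bounds the conditional tails of the last row $u'$ of $O$, with exponent $(1-b/2)l/2$. By (A.5),
$$(1-b/2)l\ge(1-b)m+bl/4,$$
and $l$, $m$ and $N$ are of the same order. Hence (A.1) holds.

Finally, given $Y_0$, the matrix $Y$ has the form $\Pi\mathbf xu'+G(I-uu')$ with $\mathbf x$, $u$ and $G$ independent. Lemma A.1(i) now gives (2.1). ∎
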